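# The worst-case Hölder order of well-posedness for polynomial problems with lexicographic equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wangkeeree, Bantaojai and Yimmuang studied well-posedness under lexicographic equilibrium constraints through the convergence of approximate solution sets. We determine how slow this convergence can be for polynomial data of degree at most $d$, with compact decision set $X\subset\mathbb R^m$ and compact parameter set $\Lambda\subset\mathbb R^p$. Put $N=m+p$. If such a problem is well-posed at every parameter, its $\varepsilon$-solutions lie within $O(\varepsilon^{1/L})$ of its solution set for some $L$. For fixed $m$ and $p$, the worst-case value of $L$ is $\Theta(d^{N(m+1)})$ for optimization problems. It is $\Theta(d^{N(N+1)+mN(N-1)})$ for equilibrium problems whose lower-level solution map has a closed graph. The upper bounds are independent of the numbers of criteria and constraints, and need neither a constraint qualification nor uniqueness of the solution. The lower bounds come from uniquely well-posed nonconvex problems on cubes.

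**Keywords:** lexicographic equilibrium constraints; well-posedness; Hölder error bounds; Łojasiewicz exponent; semi-infinite systems

## 1 Introduction

A problem is well-posed in the sense of Tikhonov when its approximate solutions approach its exact solutions as the tolerance tends to zero. Anh, Khanh and Van [1] studied this property for scalar bilevel equilibrium problems. The lexicographic order is harder to handle, because its cone is neither open nor closed. Single-level lexicographic problems were treated in [2, 3].

Wangkeeree, Bantaojai and Yimmuang [4] considered two problems posed over the solutions of a parametric lexicographic quasiequilibrium problem: an equilibrium problem (LVQEPLEC) and an optimization problem (OPLEC). They related well-posedness to the shrinking of approximate solution sets [4, Theorems 3.11, 3.13, 4.2 and 4.3]. Their results give no rate, and take the same form for both problems.

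For polynomial data, a rate $O(\varepsilon^{1/L})$ follows from classical semialgebraic geometry, so the question is the size of $L$. For finitely many inequalities of degree $d$ in $N$ variables, chains of monomials show that $L\ge d^N$ may be necessary [5, 6]. Basu and Mohammad-Nezhad [6] proved $L\le(8d)^{2(N+7)}$ for finite solution sets, and $L\le d^{O(N^2)}$ in general.

An equilibrium constraint involves infinitely many inequalities. The closest work here is that of Li, Mordukhovich, Nghia and Pham [7] on semi-infinite polynomial systems. Their explicit exponents require a constraint qualification and depend on the number of constraints. For (LVQEPLEC), one may combine quantifier elimination [8] with [6]. This gives bounds of the form $d^{O(mN^2)}$ for a unique solution and $d^{O(mN^3)}$ in general, without identifying the power of $d$. We know of no earlier lower bound for these problems beyond those inherited from finite systems.

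In this paper we find the exact powers. Let $m$ and $p$ be the numbers of decision variables and parameters, let $N=m+p$, and put

$$\kappa_{\rm opt}=N(m+1),\qquad \kappa_{\rm eq}=N(N+1)+mN(N-1).$$

Consider polynomial problems on compact sets that are well-posed at every parameter. For (LVQEPLEC), assume also that the lower-level solution map has a closed graph, as it does when the hypotheses of [4, Theorem 3.2] hold at every parameter. We prove that the worst-case orders satisfy, for $d\ge 8N$,

$$2\Big\lfloor\frac d{2N}\Big\rfloor^{\kappa_{\rm opt}}\le L_{\rm opt}\le 6(8d)^{\kappa_{\rm opt}},\qquad
2\Big\lfloor\frac d{4N}\Big\rfloor^{\kappa_{\rm eq}}\le L_{\rm eq}\le 6(8d)^{\kappa_{\rm eq}}.$$

With one decision variable and one parameter, the orders are $\Theta(d^4)$ and $\Theta(d^8)$. With no parameters they are $\Theta(d^{N^2+N})$ and $\Theta(d^{N^3+N})$. In the latter case we also obtain the growth rates $2^{\Theta(N^2)}$ and $2^{\Theta(N^3)}$ for each fixed $d\ge6$.

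Several ingredients have precedents. Reducing a marginal function to finitely many active points is standard in semi-infinite programming and is used in [7]. Approximating nonclosed sets by compact sets at several scales is in the spirit of Gabrielov and Vorobjov [9]. Bounding the degree of a distance function through its critical equations is the idea behind the Euclidean distance degree [10]. Our examples combine monomial chains with the reuse of quantified variables, a device familiar from Davenport and Heintz [11]. The main new step is Lemma 3.3, which gives the exact cost of one universal quantifier over an arbitrary Boolean condition.

Section 2 states the problems and the standard facts that we use. Section 3 contains the upper bound and the matching examples for (LVQEPLEC). Section 4 does the same for (OPLEC) and for semi-infinite systems.

## 2 Preliminaries

For $a\in\mathbb R^n$, write $a\ge_l0$ if $a=0$ or the first nonzero coordinate of $a$ is positive. Let $e=(0,\dots,0,1)$. We use Euclidean norms, and $H$ denotes the Hausdorff distance.

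Let $X\subset\mathbb R^m$ and $\Lambda\subset\mathbb R^p$ be nonempty compact sets, with $m\ge1$ and $p\ge0$. Put $Y=X\times\Lambda\subset\mathbb R^N$. The data are

$$K_1,K_2:Y\rightrightarrows X,\quad f:X\times X\times\Lambda\to\mathbb R^n,\quad F:Y\times Y\to\mathbb R^n,\quad g:Y\to\mathbb R.$$

For $\varepsilon\ge0$, define

$$G(\varepsilon)=\{(x,\lambda)\in Y\mid x\in K_1(x,\lambda),\ f(x,y,\lambda)+\varepsilon e\ge_l0\ \ \forall y\in K_2(x,\lambda)\}.$$

The set $G=G(0)$ is the graph of the lower-level solution map. The approximate solution sets of (LVQEPLEC) and (OPLEC) are, respectively,

$$\Gamma(\varepsilon)=\{u\in G(\varepsilon)\mid F(u,v)+\varepsilon e\ge_l0\ \ \forall v\in G\},$$

$$M(\varepsilon)=\{u\in G(\varepsilon)\mid g(u)\le\textstyle\inf_Gg+\varepsilon\}.$$

Their solution sets are $\Gamma(0)$ and $M(0)$. In [4] the two levels have separate tolerances. By monotonicity, our upper bounds apply there with $\varepsilon$ equal to the larger one.

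**Definition 2.1** Let $A$ stand for $\Gamma$ or $M$. The corresponding problem is *well-posed* if $A(0)\ne\emptyset$ and every sequence $u_j\in A(\varepsilon_j)$ with $\varepsilon_j\downarrow0$ has a subsequence converging to a point of $A(0)$. It is *uniquely well-posed* if, in addition, $A(0)$ is a singleton. The *order* of a well-posed problem is

$$\inf\{L>0\mid H(A(\varepsilon),A(0))=O(\varepsilon^{1/L})\text{ as }\varepsilon\downarrow0\}.$$

By compactness, this is well-posedness at every $\bar\lambda\in\Lambda$ in the sense of [4], and it is equivalent to

$$\emptyset\ne A(0)=\bigcap_{\varepsilon>0}\operatorname{cl}A(\varepsilon).\tag{2.1}$$

**Definition 2.2** Let $d\ge2$. A problem has *format* $(m,p,d)$ if

(i) the components of $f$, and those of $F$ or $g$, are polynomials of degree at most $d$;

(ii) $X$, $\Lambda$ and the graphs of $K_1,K_2$ are described by finite Boolean combinations of sign conditions on polynomials of degree at most $d$.

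The number $n$ of criteria is unrestricted. Let $L_{\rm opt}(m,p,d)$ be the supremum of the orders of well-posed problems (OPLEC) of this format. Let $L_{\rm eq}(m,p,d)$ be the corresponding supremum for well-posed problems (LVQEPLEC) with $G$ closed.

If assumptions (i)–(iv) of [4, Theorem 3.2] hold at every point, then $G$ is closed, by Step I of that proof and [4, Lemma 3.1].

We recall three groups of standard facts.

**Lemma 2.3** [8, 12]

(i) *Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set-valued map has a semialgebraic selection on its domain.*

(ii) *A semialgebraic function is continuous on each member of some finite semialgebraic partition of its domain. If the domain is open, the function is $C^2$ on a dense open subset.*

(iii) *Given finitely many semialgebraic subsets of a compact box, the box has a semialgebraic partition $\Sigma_1,\dots,\Sigma_r$ compatible with them such that every union $\Sigma_1\cup\dots\cup\Sigma_j$ is closed.*

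(iv) *An infinite semialgebraic set contains a semialgebraic arc. The finite members of a semialgebraic family have uniformly bounded cardinality.*

For (iii), triangulate and order the open simplices by dimension.

We write $\mathcal N_B$ for the limiting normal cone map of a closed set $B$. Its graph is closed. For a locally Lipschitz function $V$, the Clarke subdifferential $\partial V(u)$ is the convex hull of the limits of gradients at points of differentiability tending to $u$.

**Lemma 2.4** ([13, Chapters 9 and 10] for (i) and (iii); [14] for (ii)) *Let $V:\mathbb R^k\to\mathbb R$ be locally Lipschitz.*

(i) *If $V(u)=\eta$ and $0\notin\partial V(u)$, then $\mathcal N_{\{V\ge\eta\}}(u)\subset\operatorname{span}\partial V(u)$.*

(ii) *If $V$ is semialgebraic, its set of critical values $\{V(u)\mid0\in\partial V(u)\}$ is finite.*

(iii) *Let $B$ be closed and let $h=\max_ah_a$ be a finite maximum of polynomials. Suppose that $V(u')\le h(u',y')$ on $\mathbb R^k\times B$, with equality at $(u,y)$. If $V$ is differentiable at $u$, then*

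$$(\nabla V(u),0)\in\operatorname{conv}\{\nabla h_a(u,y)\mid h_a(u,y)=V(u)\}+\{0\}\times\mathcal N_B(y).$$

The degree of a complex affine algebraic set means the sum of the degrees of its irreducible components.

**Lemma 2.5** [15] *The degree does not increase on intersecting with an affine subspace, or on taking the Zariski closure of a linear image. A proper algebraic subset of degree at most $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.*

We also use the degree of a Segre–Veronese variety. Embed $\mathbb C^a\times\mathbb C^b$ by all monomials of degree at most $d$ in the first group of variables and at most one in the second. The image has degree $\binom{a+b}{a}d^a$.

## 3 Equilibrium problems with lexicographic equilibrium constraints (LVQEPLEC)

We measure the complexity of a set by the number of auxiliary variables needed to describe its normal vectors. Each such variable will contribute one factor $O(d)$ to the order.

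Fix $d\ge2$. We work in spaces $\mathbb R^k$, one of whose coordinates may be the tolerance $\varepsilon$. A polynomial, possibly involving auxiliary variables, is *admissible* if it has degree at most $d$ and $\varepsilon$ occurs in it only through a term $c\varepsilon$ with $c$ constant.

**Definition 3.1** An *$s$-system* on $\mathbb R^k$ is a tuple $P=(P_1,\dots,P_{k+s})$ of admissible polynomials in $(u,w)\in\mathbb R^k\times\mathbb R^s$. Put

$$W_P(u)=\Big\{\zeta\in\mathbb R^k\ \Big|\ \exists w,\mu:\ P(u,w)=0,\ (\zeta,0)=\sum_i\mu_i\nabla P_i(u,w)\Big\}.$$

A nonempty compact semialgebraic set $C$ is *$(s,\nu)$-regular* if there is a list of at most $\nu$ such systems with $\mathcal N_C(u)\subset\bigcup_PW_P(u)$ for all $u\in C$. A nonempty compact semialgebraic set has *class $s$* if, for some fixed $\nu$, it is a Hausdorff limit of $(s,\nu)$-regular sets.

For example, a box has class $0$. Tuples of any finite length may be used in place of systems. Shorter ones can be padded with zeros. A longer one can be replaced by all its subtuples of length $k+s$, since the gradients lie in $\mathbb R^{k+s}$. Unused auxiliary variables may also be added.

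If $P$ is the concatenation of $P^1,\dots,P^r$, each with its own auxiliary variables, then

$$\zeta_j\in W_{P^j}(u)\ \ (j\le r)\quad\Longrightarrow\quad\operatorname{span}\{\zeta_1,\dots,\zeta_r\}\subset W_P(u).\tag{3.1}$$

**Lemma 3.2** *Let $P^1,\dots,P^k$ be $s$-systems on $\mathbb R^k$. There are only finitely many points $u$ at which one can choose linearly independent vectors $\zeta_j\in W_{P^j}(u)$, $j=1,\dots,k$. Their number is bounded in terms of $k,s,d$.*

*Proof* Suppose that there are infinitely many. Then they contain a semialgebraic arc $u(\tau)$, along which we select the vectors $\zeta_j$ and their witnesses $w^j,\mu^j$ semialgebraically. At some $\tau$, all these functions are differentiable and $\dot u\ne0$. Differentiate $P^j(u,w^j)=0$ and combine the resulting equations with the weights $\mu^j$. This gives $\langle\zeta_j,\dot u\rangle=0$ for every $j$, contradicting independence.

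The uniform bound follows from Lemma 2.3(iv), with the coefficients of the systems as parameters. □

**Lemma 3.3** *For finitely many $i$, let $B_i\subset\mathbb R^{l_i}$ have class $s_i$ and no tolerance coordinate, where $l_i+s_i\le\sigma$. Let $\Psi_i(u,y)$ be Boolean combinations of sign conditions on admissible polynomials. If*

$$E=\{u\in\mathbb R^k\mid\Psi_i(u,y)\text{ holds for all }i\text{ and all }y\in B_i\}$$

*is nonempty and bounded, then $\operatorname{cl}E$ has class $(k-1)\sigma$.*

*Proof* *Step* I: We fix a partition that does not depend on the accuracy of the approximation. Take a compact box $Q$ with $\operatorname{cl}E\subset\operatorname{int}Q$. Writing the negations of the $\Psi_i$ in disjunctive normal form expresses $Q\setminus E$ as a finite union of sets

$$\{u\in Q\mid\exists y\in B:\ P_a(u,y)=0\ \forall a,\ \ P'_b(u,y)>0\ \forall b\}.\tag{3.2}$$

Here $B$ is one of the $B_i$, and the polynomials are admissible. By Lemma 2.3, $Q$ has a partition $\Sigma_1,\dots,\Sigma_r$ whose initial unions are closed and which has the following property. Each $\Sigma_j$ either lies in $E$, or lies in one set (3.2) and carries a continuous witness $y(u)$.

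*Step* II: We approximate $\operatorname{cl}E$. Fix $\delta>0$, choose a finite $\delta$-dense subset $E_0$ of $E$, and put

$$R=\{u\in Q\mid\operatorname{dist}(u,E)\ge\delta\}.$$

We construct continuous functions $v_1,\dots,v_r$, positive on $E_0$, such that

$$\min_{i\le j}v_i<0\quad\text{on }R\cap(\Sigma_1\cup\dots\cup\Sigma_j).$$

Suppose that the functions with index less than $j$ have been chosen. The set

$$R_j=\{u\in R\cap(\Sigma_1\cup\dots\cup\Sigma_j)\mid v_i(u)\ge0\ \forall i<j\}$$

is compact and contained in $\Sigma_j$. If it is empty, put $v_j=1$.

Otherwise $\Sigma_j$ lies in a set (3.2). By compactness, there is $\theta>0$ with $P'_b(u,y(u))\ge\theta$ on $R_j$ for all $b$. Put

$$h=\max\big(\{0\}\cup\{\pm P_a\}_a\cup\{\theta-P'_b\}_b\big).$$

The function $\min_{y\in B}h(\cdot,y)$ vanishes on $R_j$. It is positive on $E$, because the minimum is attained and a zero would give a witness in (3.2). Hence it is at least $3c$ on $E_0$, for some $c>0$.

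Choose a regular approximation $B'$ of $B$, as in Definition 3.1, so close to $B$ that this minimum changes by less than $c$ on $Q$. Then

$$v_j(u)=\min_{y\in B'}\big(h(u,y)-c\big)$$

is negative on $R_j$ and positive on $E_0$. This completes the induction.

Let $V$ be the minimum of $v_1,\dots,v_r$ and of the $2k$ affine functions whose nonnegativity defines $Q$. It is semialgebraic and locally Lipschitz. By Lemma 2.4(ii), we may choose a noncritical value $\eta$ with $0<\eta<\min_{E_0}V$. The compact set $C=\{V\ge\eta\}$ satisfies $E_0\subset C\subset Q\setminus R$. Thus $H(C,\operatorname{cl}E)\le\delta$.

*Step* III: We describe the normals of $C$. Regarding the constant and affine functions as independent of $y$, write

$$V(u)=\min_j\ \min_{y\in B'_j}\ \max_a\,h_{ja}(u,y).$$

The $h_{ja}$ are admissible. Their number, and the lengths of the lists of systems for the $B'_j$, are bounded independently of $\delta$.

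Let $D(u)$ consist of all $\zeta$ such that, for some $j$ and some $y\in B'_j$,

$$(\zeta,0)\in\operatorname{conv}\{\nabla h_{ja}(u,y)\mid h_{ja}(u,y)=V(u)\}+\{0\}\times\mathcal N_{B'_j}(y).$$

The graph of $D$ is closed, because the $B'_j$ are compact and their normal cone maps have closed graphs. By Lemma 2.4(iii), $D(u)$ contains $\nabla V(u)$ whenever this gradient exists. Therefore $\partial V(u)\subset\operatorname{conv}D(u)$. Lemma 2.4(i) now gives

$$\mathcal N_C(u)\subset\operatorname{span}D(u)\quad\text{whenever }V(u)=\eta.$$

At such a point, every $\zeta\in D(u)$ belongs to some $W_P(u)$, where $P$ consists of some of the polynomials $h_{ja}-\eta$ and one system for $B'_j$. The auxiliary variables of $P$ are $y$ and those of that system, so there are at most $\sigma$ of them. Thus a single list of $\sigma$-systems, of length bounded independently of $\delta$, covers $D(u)$ for all $u$ with $V(u)=\eta$.

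If $\dim\operatorname{span}D(u)\le k-1$, then by (3.1) this span is covered by a concatenation of $k-1$ systems from the list. By Lemma 3.2, the number of remaining points $\bar u$ with $V(\bar u)=\eta$ is bounded independently of $\delta$. For each of them, the $0$-system $u-\bar u$ covers every vector at $\bar u$. Finally, the zero system covers the normal cone at points where $V>\eta$.

Hence $C$ is $((k-1)\sigma,\nu)$-regular, with $\nu$ independent of $\delta$. □

Recall that $\zeta$ is a *proximal normal* to a closed set at $u$ if $u$ is the unique point of the set nearest to $u+\tau\zeta$, for some $\tau>0$.

**Lemma 3.4** *Let $A\subset\mathbb R^N\times\mathbb R$ have class $s\ge1$, the last coordinate being the tolerance. Put $\Delta=2(8d)^{N+s}$. There are nonzero real polynomials $Q_1,\dots,Q_\nu$ of degree at most $\Delta$ such that*

$$\prod_iQ_i\big(a,\varepsilon,\|u\|^2-2\langle a,u\rangle\big)=0$$

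*whenever $(2(a-u),\pi)$ is a proximal normal to $A$ at $(u,\varepsilon)$ for some $\pi\in\mathbb R$.*

*Proof* Put $\kappa=N+s$ and fix an $s$-system $P$. It has $\kappa+1$ components. Consider the complex algebraic set defined by

$$P(u,\varepsilon,w)=0,\quad(2(a-u),0)=\sum_i\mu_i\nabla_{u,w}P_i,\quad t=u\cdot u-2a\cdot u.\tag{3.3}$$

For fixed $(a,\varepsilon)$, each possible $t$ is a critical value of the polynomial

$$(u,w,\mu)\mapsto u\cdot u-2a\cdot u+\sum_i\mu_iP_i(u,\varepsilon,w).$$

A complex polynomial has finitely many critical values. Hence the projection of (3.3) to the space of $(a,\varepsilon,t)$ is not Zariski dense.

By admissibility, the equations (3.3) have degree at most $d$ in the $\kappa$ variables $(u,w)$, and degree at most one in the $\kappa+N+3$ variables $(a,\varepsilon,t,\mu)$. They therefore define an affine section of a Segre–Veronese variety of degree

$$\binom{2\kappa+N+3}{\kappa}d^\kappa\le2^{2\kappa+N+2}d^\kappa\le\Delta,$$

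where we used $\kappa\ge N+1$. By Lemma 2.5, a nonzero polynomial $Q_P(a,\varepsilon,t)$ of degree at most $\Delta$ vanishes on the projection. Taking its real or imaginary part and rescaling, we obtain a real polynomial of coefficient norm one that vanishes at the real points of the projection.

Now let $C_j\to A$, with each $C_j$ being $(s,\nu)$-regular. After passing to a subsequence, the $\nu$ polynomials associated with $C_j$ converge to nonzero polynomials $Q_1,\dots,Q_\nu$.

Let $\zeta=(2(a-u),\pi)$ be a proximal normal to $A$ at $b=(u,\varepsilon)$, with $\tau$ as in the definition. Choose points $b_j=(u_j,\varepsilon_j)$ of $C_j$ nearest to $b+\tau\zeta$. Then $b_j\to b$, and the vectors $(b+\tau\zeta-b_j)/\tau\in\mathcal N_{C_j}(b_j)$ converge to $\zeta$. Write them as $(2(a_j-u_j),\pi_j)$, so that $a_j\to a$. One of the polynomials associated with $C_j$ vanishes at $(a_j,\varepsilon_j,\|u_j\|^2-2\langle a_j,u_j\rangle)$. Passing to the limit in their product proves the lemma. □

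The next lemma turns this degree bound into a rate. The limit set may have any dimension.

**Lemma 3.5** *Let $A(\varepsilon)\subset\mathbb R^N$, $0<\varepsilon\le1$, be nonempty sets that increase with $\varepsilon$. Suppose that their graph is bounded and semialgebraic, and that its closure has class $s\ge1$. Put $S=\bigcap_{\varepsilon>0}\operatorname{cl}A(\varepsilon)$ and $L=6(8d)^{N+s}$. Then there is $C>0$ such that*

$$\operatorname{dist}(u,S)^L\le C\varepsilon\quad\text{for all }u\in A(\varepsilon),\ 0<\varepsilon\le1.$$

*Proof* *Step* I: We find equations for the function

$$\psi(a,\varepsilon)=\inf_{u\in A(\varepsilon)}\big(\|u\|^2-2\langle a,u\rangle\big)=\operatorname{dist}(a,A(\varepsilon))^2-\|a\|^2.$$

This function is semialgebraic, monotone in $\varepsilon$, and Lipschitz in $a$ uniformly in $\varepsilon$. Consider the semialgebraic set of $\varepsilon$ at which some $\psi(a,\cdot)$ is discontinuous. It suffices to test rational $a$, so this set is countable and hence finite. Thus $\psi$ is continuous on $\mathbb R^N\times(0,\varepsilon_0)$ for some $\varepsilon_0>0$.

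Suppose that $\psi$ is $C^2$ near a point $(a,\varepsilon)$ of this region. Let $u$ be a point of $\operatorname{cl}A(\varepsilon)$ nearest to $a$. Then $(u,\varepsilon)$ locally minimizes the $C^2$ function

$$(u',\varepsilon')\mapsto\|u'\|^2-2\langle a,u'\rangle-\psi(a,\varepsilon')$$

on the closure of the graph. Hence $(2(a-u),\partial_\varepsilon\psi(a,\varepsilon))$ is a proximal normal to that closure. Lemma 3.4, density and continuity give

$$\prod_{i=1}^\nu Q_i(a,\varepsilon,\psi(a,\varepsilon))=0\quad\text{on }\mathbb R^N\times(0,\varepsilon_0).\tag{3.4}$$

After dividing by powers of $\varepsilon$, we may assume that $Q_i(a,0,t)\not\equiv0$ for each $i$. Regard $Q_i(a,0,t)$ as a polynomial in $t$, and choose a coefficient $c_i(a)$ that is not identically zero.

*Step* II: We move to a point at which these coefficients are not small. Let $u\in A(\varepsilon)$ with $\varepsilon<\varepsilon_0$, and suppose that $\rho=\operatorname{dist}(u,S)>0$. Note that $\rho$ is bounded above. The positive constants $c,C$ below are independent of $u$ and $\varepsilon$.

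The polynomial $b\mapsto c_i(u+\rho b/4)$ has coefficient norm at least $c\rho^\Delta$, as its homogeneous part of highest degree shows. For $\nu$ polynomials $q_i$ of norm one and degree at most $\Delta$, the quantity $\max_{\|b\|\le1}\min_i|q_i(b)|$ is positive and continuous in the coefficients. By compactness, it has a positive lower bound. Hence there is a point $a$ with

$$\|a-u\|\le\rho/4,\qquad|c_i(a)|\ge c\rho^\Delta\quad\text{for all }i.\tag{3.5}$$

*Step* III: We have $\operatorname{dist}(a,A(\varepsilon))\le\rho/4$, whereas

$$\lim_{\varepsilon'\downarrow0}\operatorname{dist}(a,A(\varepsilon'))=\operatorname{dist}(a,S)\ge3\rho/4.$$

By continuity, the values $\psi(a,\varepsilon')$ for $0<\varepsilon'\le\varepsilon$ cover a closed interval of length $\rho^2/4$. By (3.4), each $t$ in this interval satisfies $|Q_i(a,0,t)|\le C\varepsilon$ for some $i$.

Take $\nu\Delta+1$ equally spaced points of the interval. At least $\Delta+1$ of them have the same index $i$. Lagrange interpolation at these points bounds every coefficient of $Q_i(a,0,\cdot)$ by $C\varepsilon\rho^{-2\Delta}$. Together with (3.5), this gives $\rho^{3\Delta}\le C\varepsilon$, and $3\Delta=L$. For $\varepsilon\ge\varepsilon_0$, the estimate follows from boundedness. □

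**Theorem 3.6** *Let* (LVQEPLEC) *have format $(m,p,d)$. Assume that it is well-posed and that $G$ is closed. Then there is $C>0$ such that*

$$H(\Gamma(\varepsilon),\Gamma(0))\le C\varepsilon^{1/L}\quad(0<\varepsilon\le1),\qquad L=6(8d)^{\kappa_{\rm eq}}.$$

*If the solution is unique, then $\operatorname{diam}\Gamma(\varepsilon)\le2C\varepsilon^{1/L}$.*

*Proof* A lexicographic inequality is a Boolean combination of sign conditions on its components. Thus $G$ is defined by a universal condition over a box in $\mathbb R^m$ containing $X$. Since $G$ is nonempty and closed, Lemma 3.3 shows that it has class $(N-1)m$.

The set $\{(u,\varepsilon)\mid0<\varepsilon\le1,\ u\in\Gamma(\varepsilon)\}$ is defined by one universal condition over that box and another over $G$. All the polynomials involved are admissible. Apply Lemma 3.3 with $k=N+1$ and $\sigma=N+(N-1)m\ge m$. The closure of this set has class

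$$s=N\big(N+(N-1)m\big).$$

Since $N+s=\kappa_{\rm eq}$, the result follows from Lemma 3.5 and (2.1). □

**Remark 3.7** Well-posedness has to be assumed here, because it does not follow from the hypotheses of [4, Theorem 3.2] as printed. Take $X=[0,1]$, a one-point $\Lambda$, $K_1=K_2=X$, $f=0$, and

$$F(x,y)=(xy,\ x(x-1)-y).$$

Those hypotheses hold, and the only solution is $1$. However, $1/j\in\Gamma(1/j)$ for all $j$. Step IV of the proof in [4] uses the inequality for $F_2$ on all of $G$, although it is available only where $F_1$ vanishes.

We turn to the lower bounds. The following lemma produces very high powers by optimizing polynomials of low degree.

**Lemma 3.8** *Let $q\ge2$ be an integer, let $D=q^{m+1}$, and let $\Omega\supset[-1,1]^m$ be compact. There are polynomials $\alpha(t,z)$ and $\beta(t,z)$ of degree at most $2q$ with the following properties for $|t|\le1$:*

(i) *$\alpha(t,z)\ge t^{2D}$ and $\beta(t,z)\le2t^{2D}$ for all $z\in\Omega$;*

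(ii) *$\alpha(t,z)=2t^{2D}$ and $\beta(t,z)=t^{2D}$ for some $z\in[-1,1]^m$;*

(iii) *$\alpha(t,z)>1$ and $\beta(t,z)<0$ for all $z\in\Omega\setminus(-2,2)^m$.*

*Proof* Put $z_0=t$ and $c(t,z)=\sum_{i=1}^m(z_i-z_{i-1}^q)^2$. The $q$th power is Lipschitz on bounded sets, so induction gives $|z_i-t^{q^i}|\le C\sqrt{c(t,z)}$. Hence, for all large $K$,

$$(z_m^q-t^D)^2\le Kc(t,z)\quad\text{on }[-1,1]\times\Omega.$$

Set $\alpha=2z_m^{2q}+2Kc$ and $\beta=z_m^{2q}-2Kc$. Property (i) follows from $(a+b)^2\le2a^2+2b^2$. For (ii), take $z_i=t^{q^i}$. Finally, $c$ is bounded away from zero on the compact set in (iii), so (iii) holds for large $K$. □

In the examples below, $K_1=K_2=X$, $f=(0,\dots,0,f_*)$ and $F=(0,\dots,0,F_*)$, with any number of criteria. We write $f_*(u,y)$ for $f_*(x,y,\lambda)$, where $u=(x,\lambda)$. The approximate solution sets are then closed, and their intersection is the solution set. By (2.1), unique solvability implies unique well-posedness. For $n=2$, assumptions (i)–(vi) of [4, Theorem 3.2] hold everywhere, since the data are continuous and the auxiliary map $Z_f$ of that paper is constantly $X$.

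We combine inequalities by multiplying them. Suppose that finitely many bounded functions are *separated*, meaning that at most one of them is nonpositive at each point. Then their product is nonnegative exactly where all of them are nonnegative. Moreover, the product is at least $-C\delta$ wherever all of them are at least $-\delta$, for $\delta\ge0$.

**Example 3.9** (The power $\kappa_{\rm eq}$ cannot be lowered) Let $X=[-1,1]^m$, $\Lambda=[-1,1]^p$ and $q\ge2$. Put

$$D=q^{m+1},\qquad E=D^{N-1},\qquad R=q^2E.$$

Then $R^N=q^{\kappa_{\rm eq}}$.

*The lower level.* Choose $N$ disjoint closed cubes in $X$, and affine bijections $z^1,\dots,z^N$ of $\mathbb R^m$ that map them onto $[-2,2]^m$. Apply Lemma 3.8 with $\Omega\supset\bigcup_jz^j(X)$.

Let $T$ be the Chebyshev polynomial of degree $N$. It maps $[-1,1]$ into itself and has simple zeros $\tau_1,\dots,\tau_N\in(-1,1)$. Write $\tilde u_1=T(u_1)$ and $\tilde u_j=u_j$ for $j\ge2$. Define

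$$f_*(u,y)=\prod_{j=1}^{N-1}\big(\alpha(\tilde u_j,z^j(y))-u_{j+1}^2\big),$$

where the empty product is $1$. The degree of $f_*$ is at most $4qN$. By Lemma 3.8(iii), the factors are separated. Parts (i) and (ii) of that lemma give

$$\{u\in Y\mid|u_{j+1}|\le|\tilde u_j|^D\ \forall j<N\}\subset G\subset\{u\in Y\mid|u_{j+1}|\le2|\tilde u_j|^D\ \forall j<N\}.\tag{3.6}$$

Consequently, $|v_N|\le C|T(v_1)|^E$ for all $v\in G$. Also, for each $s\in[-1,1]$, the set $G$ contains a point $\gamma(s)$ with first coordinate $s$ and last coordinate $T(s)^E$. Both statements hold for $N=1$ as well, since then $T(s)=s$ and $E=1$.

*The upper level.* Choose $r>0$ so that the intervals $[\tau_i-2r,\tau_i+2r]$ are disjoint and lie in $[-1,1]$. The function $T^{qE}$ is Lipschitz on $[-1,1]$, and $|T(\tau_i+ru_i^q)|\le C|u_i|^q$. Hence there is $K>1/r$ such that

$$v_N^{2q}\le K^2u_i^{2R}+K^2(v_1-\tau_i-ru_i^q)^2\quad(u\in Y,\ v\in G,\ i\le N).$$

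With the convention $u_{N+1}=0$, put

$$\Phi_i(u,v)=u_{i+1}^2+K^2(v_1-\tau_i-ru_i^q)^2-v_N^{2q},\qquad F_*=\prod_{i=1}^N\Phi_i.$$

The degree of $F_*$ is at most $2qN$. The factors are separated, because $\Phi_i>0$ whenever $|v_1-\tau_i|\ge2r$. They satisfy

$$\Phi_i(u,v)\ge u_{i+1}^2-K^2u_i^{2R}\quad\text{for all }v\in G.\tag{3.7}$$

*The solution set.* By (3.6) and (3.7), the origin is a solution. Let $u$ be any solution. Testing $\Phi_i$ at $v=\gamma(\tau_i+ru_i^q)$ gives

$$u_{i+1}^2\ge T(\tau_i+ru_i^q)^{2qE}.$$

The only zero of $T$ within distance $r$ of $\tau_i$ is $\tau_i$ itself. Thus $u_{i+1}=0$ implies $u_i=0$. Starting from $u_{N+1}=0$, we obtain $u=0$. The problem is therefore uniquely well-posed.

*The rate.* For small $t>0$, define $u(t)$ by $u_1=t$ and $u_{i+1}=Ku_i^R$ for $i<N$. If $N\ge2$, then $R>D$, and $T$ has at most a simple zero at $0$. Hence $u(t)\in G$ by (3.6). For $N=1$ this inclusion is immediate.

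By (3.7), the first $N-1$ factors of $F_*(u(t),\cdot)$ are nonnegative on $G$, and the last is at least $-Ct^{2R^N}$. Therefore

$$u(t)\in\Gamma\big(C't^{2R^N}\big),\qquad\|u(t)\|\ge t.$$

The order is at least $2q^{\kappa_{\rm eq}}$.

**Example 3.10** (Fixed degree and growing dimension) Let $p=0$ and $d\ge6$. Put

$$q=\lfloor d/2\rfloor-1,\qquad b=\lceil\sqrt N\rceil,\qquad l=N-2b,$$

and assume that $l\ge1$. Take $X=[-1,1]^l\times[0,1]^{2b}$, with points written as $(u,\sigma)$.

Choose $l+1$ distinct monomials $\omega_1,\dots,\omega_{l+1}$ among the products $\sigma_i\sigma_{b+j}$, $1\le i,j\le b$. They are nonnegative on $[0,1]^{2b}$, and each equals one at a point where all the others vanish. Thus $\sum_j\omega_j(\sigma)a_j\ge0$ for all $\sigma$ exactly when every $a_j\ge0$.

Use the polynomials of Example 3.9 with both dimensions equal to $l$, and with $T(t)=t$, $\tau_i=0$ and $r=1$. Replace the products by

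$$f_*((u,\sigma),(z,\sigma'))=\sum_{j<l}\omega_j(\sigma')\big(\alpha(u_j,z)-u_{j+1}^2\big),$$

$$F_*((u,\sigma),(v,\sigma'))=\sum_{i\le l}\omega_i(\sigma')\Phi_i(u,v)-\omega_{l+1}(\sigma')\|\sigma\|^2.$$

The degrees are at most $2q+2\le d$, and separation is no longer needed. Now $G$ is the product of $[0,1]^{2b}$ and a set satisfying (3.6). Inequality (3.7) and the test points $\gamma$ remain valid, and the last term of $F_*$ forces $\sigma=0$ at a solution. Hence the origin is the only solution. The points $(u(t),0)$ show that the order is at least $2q^{l^3+l}$.

**Theorem 3.11** *For $m\ge1$, $p\ge0$ and $d\ge8N$,*

$$2\lfloor d/(4N)\rfloor^{\kappa_{\rm eq}}\le L_{\rm eq}(m,p,d)\le6(8d)^{\kappa_{\rm eq}}.$$

*For every fixed $d\ge6$, we have $L_{\rm eq}(N,0,d)=2^{\Theta(N^3)}$ as $N\to\infty$.*

*Proof* Combine Theorem 3.6 with Example 3.9 for $q=\lfloor d/(4N)\rfloor$, and with Example 3.10. □

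## 4 Optimization problems with lexicographic equilibrium constraints (OPLEC)

Here $G$ enters the upper level only through the number $\inf_Gg$. No closedness or semicontinuity assumption on $G$, $K_1$ or $K_2$ is needed.

**Theorem 4.1** *Let* (OPLEC) *have format $(m,p,d)$ and be well-posed. Then there is $C>0$ such that*

$$H(M(\varepsilon),M(0))\le C\varepsilon^{1/L}\quad(0<\varepsilon\le1),\qquad L=6(8d)^{\kappa_{\rm opt}}.$$

*Proof* The polynomial $g-\inf_Gg-\varepsilon$ is admissible. Thus the graph of $M$ over $(0,1]$ is defined by a universal condition over a box in $\mathbb R^m$. By Lemma 3.3 with $k=N+1$ and $\sigma=m$, its closure has class $Nm$. Apply Lemma 3.5 and (2.1). □

**Example 4.2** (The power $\kappa_{\rm opt}$ cannot be lowered) Let $X$, $\Lambda$, $q$, $D$ and $z^j$ be as in Example 3.9. Put $g=0$, $u_{N+1}=0$ and

$$f_*(u,y)=\prod_{j=1}^N\big(u_{j+1}^2-\beta(u_j,z^j(y))\big).$$

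The degree is at most $2qN$, and the factors are separated. For $n=2$, assumptions (i)–(v) of [4, Theorem 4.1] hold.

By Lemma 3.8(i), $0\in G$. By Lemma 3.8(ii), every $u\in G$ satisfies $u_{j+1}^2\ge u_j^{2D}$ for all $j\le N$. Hence $G=\{0\}$, and the problem is uniquely well-posed.

For small $t>0$, take $u_1=t$ and $u_{j+1}=2u_j^D$ for $j<N$. The first $N-1$ factors are nonnegative, and the last is at least $-Ct^{2D^N}$. Thus $u\in M(C't^{2D^N})$ and $\|u\|\ge t$. The order is at least $2D^N=2q^{\kappa_{\rm opt}}$.

For a version of fixed degree, use the notation of Example 3.10 and put

$$f_*((u,\sigma),(z,\sigma'))=\sum_{j\le l}\omega_j(\sigma')\big(u_{j+1}^2-\beta(u_j,z)\big)-\omega_{l+1}(\sigma')\|\sigma\|^2,$$

with $u_{l+1}=0$. The same argument gives a uniquely well-posed problem of order at least $2q^{l^2+l}$.

**Theorem 4.3** *For $m\ge1$, $p\ge0$ and $d\ge4N$,*

$$2\lfloor d/(2N)\rfloor^{\kappa_{\rm opt}}\le L_{\rm opt}(m,p,d)\le6(8d)^{\kappa_{\rm opt}}.$$

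*For every fixed $d\ge6$, we have $L_{\rm opt}(N,0,d)=2^{\Theta(N^2)}$ as $N\to\infty$.*

*Proof* Combine Theorem 4.1 with the two versions of Example 4.2, taking $q=\lfloor d/(2N)\rfloor$ in the first. □

The same arguments give the exact power of $d$ for semi-infinite systems with a fixed compact index set, a case of the problem studied in [7].

**Corollary 4.4** *Let $N,m\ge1$ be arbitrary and let $d\ge2$. Let $U\subset\mathbb R^N$ and $B\subset\mathbb R^m$ be nonempty compact sets described by sign conditions of degree at most $d$. Let $\varphi(u)=\max_{y\in B}P(u,y)$, where $P$ is a polynomial of degree at most $d$. If $S=\{u\in U\mid\varphi(u)\le0\}$ is nonempty, then there is $C>0$ such that*

$$\operatorname{dist}(u,S)^L\le C\max\{\varphi(u),0\}\quad(u\in U),\qquad L=6(8d)^{N(m+1)}.$$

*For $d\ge4N$, no $L<2\lfloor d/(2N)\rfloor^{N(m+1)}$ is valid for all such systems, even when $U$ and $B$ are cubes.*

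*Proof* Apply the proof of Theorem 4.1 to the closed sets $\{u\in U\mid\varphi(u)\le\varepsilon\}$. This gives the inequality where $\varphi\le1$, and boundedness gives it elsewhere. For the lower bound, take $P=-f_*$ from the first version of Example 4.2. Neither argument uses $N\ge m$. □

## 5 Conclusions

For well-posed polynomial problems on compact sets, the convergence of approximate solution sets studied in [4] holds at a Hölder rate. In fixed dimensions, the worst-case order is $\Theta(d^{\kappa_{\rm opt}})$ for (OPLEC), and $\Theta(d^{\kappa_{\rm eq}})$ for (LVQEPLEC) with a closed lower-level solution graph. The upper bounds allow any number of lexicographic criteria, while the examples need only one nonzero criterion at each level. Further criteria therefore do not increase these powers of $d$.

We have not determined the optimal dimension-dependent factors in front of these powers. We also do not know whether Theorem 3.6 holds with the same power when $G$ is not closed. The examples are nonconvex, and better rates may hold for convex or monotone data.
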